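# On Modal Logics of Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every metric space interprets the modal language with the closure modality, the universal modality, and the modality "at distance less than 1". Harding and Shapirovsky showed that the logic of compact connected metric spaces in this language is finitely axiomatizable and decidable. We show that no closed connected Riemannian manifold of dimension at least 3 and diameter greater than 3 has a recursively axiomatizable logic. The same is true of every class of closed connected Riemannian manifolds that contains such a manifold, or contains surfaces of arbitrarily large diameter. It is also true of the class of all complete connected Riemannian manifolds, and of every Hadamard manifold or uniformly convex Banach space of dimension at least 2, such as the hyperbolic plane or the Hilbert space $\ell^2$.

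## 1 Introduction

Two natural operations act on the subsets of a metric space $(X,d)$: the closure $\Diamond A=\overline A$, and

$$\Diamond_1A=\{x\mid d(x,A)<1\}.$$

Together with the universal modality $\exists$, they give a small fragment of the distance languages studied in [9, 10, 15]. Harding and Shapirovsky [7] proved that in this fragment the connected metric spaces and the compact connected metric spaces have the same logic $\mathrm{S4UC}_{<1}$, which is finitely axiomatizable and decidable. They also point out that no axiomatizations are known for the distance logics of Euclidean spaces; see [1] as well.

This paper concerns the connected spaces of geometry. By a *manifold* we always mean a smooth, connected, complete Riemannian manifold without boundary, with its geodesic distance. It is *closed* if it is compact.

Without $\Diamond_1$, every manifold of positive dimension has the logic $\mathrm{S4UC}$ of all connected spaces [13, Theorem 18]. So a manifold of diameter less than 1, where $\Diamond_1$ coincides with $\exists$, has a finitely axiomatizable logic. We prove that the logic of a class $\mathcal K$, in the language with $\Diamond$, $\Diamond_1$ and $\exists$, is **not recursively axiomatizable** in each of the following cases.

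- $\mathcal K$ consists of closed manifolds, and one of them has dimension at least 3 and diameter greater than 3 (Theorem 5.6). In particular, $\mathcal K$ can be any single such manifold. No assumption is made on its curvature, symmetry or topology.
- $\mathcal K$ consists of compact non-branching geodesic spaces, and contains manifolds of dimension at least 2 and arbitrarily large diameter (Theorem 5.3). Examples are the classes of closed surfaces and of round spheres.
- $\mathcal K$ consists of uniformly non-branching spaces (Definition 2.1), and contains either manifolds of dimension at least 2 with points of arbitrarily large injectivity radius, or a uniformly convex Banach space of dimension at least 2 (Theorem 6.1). Examples are the class of all manifolds, the class of all Euclidean spaces, the hyperbolic plane, and $\ell^2$.

We also show that every non-compact manifold of dimension at least 2 has an undecidable logic (Theorem 6.3).

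The closest earlier result is due to Wolter and Zakharyaschev [15]. In a language that also has closed-ball operators, they proved decidability over all metric spaces and over the real line, and undecidability over the Euclidean plane. For a language that compares distances, the logic of the real line is not recursively enumerable [14]. These negative results use the geometry of particular spaces. We decode computations using mainly the fact that geodesics do not branch, and this is what allows the class $\mathcal K$ to vary so freely.

The idea is as follows. A formula can say that two sets are parallel at distance 1. If geodesics do not branch, the nearest-point map between the sets is a homeomorphism. We let this homeomorphism perform one step of a program, and use compactness or connectedness to force termination.

Several ingredients have predecessors. A homeomorphism, closure and an "eventually" operator are known to produce non-axiomatizable dynamic topological logics [8]; here the first and the last must be extracted from the metric. We code numbers by the Rieger–Nishimura ladder, in the tradition of the undecidability proofs in [4, Chapter 16]. Lemma 3.4 is a metric version of familiar properties of sets of positive reach [6]. Lemma 5.1 is a topological version of Kanellakis's definition of reachability in finite undirected graphs; see [2].

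Section 2 fixes conventions. Sections 3 and 4 define homeomorphisms and encode computations. Compact spaces are treated in Section 5, and the remaining cases in Section 6.

## 2 Logics and models

### 2.1 Language and semantics

Formulas are built from variables by Boolean connectives and the modalities $\Diamond$, $\Diamond_1$, $\exists$. Variables denote arbitrary subsets of a metric space. For a class $\mathcal K$ of spaces, $\operatorname{Log}\mathcal K$ is the set of formulas valid in all its members. A recursively axiomatizable logic is recursively enumerable. So to rule out an axiomatization it suffices to reduce the halting problem to satisfiability in $\mathcal K$.

We write $B(x,r)$ for the open ball and $d(A,B)$ for the infimum of distances between points of $A$ and $B$, with $\inf\varnothing=\infty$. A *segment* is an isometric image of a compact interval. A space is *geodesic* if any two points are joined by a segment. In a geodesic space, the $k$-th iterate of $\Diamond_1$ is $\Diamond_kA=\{x\mid d(x,A)<k\}$, and

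$$\mathsf DA:=\Diamond\Diamond_1A=\{x\mid d(x,A)\le 1\}.$$

We identify variables with their values and describe formulas by conditions on sets. Inclusions and non-emptiness are expressed using $\exists$. Hence so are the following conditions:

- $d(A,B)\ge k$, that is, $A\cap\Diamond_kB=\varnothing$;
- $A$ is a relatively closed subset of $B$, that is, $A=B\cap\overline A$, and likewise for relatively open and clopen subsets;
- $A$ is *locally closed*, that is, $\overline A\setminus A$ is closed.

### 2.2 Non-branching spaces

**Definition 2.1.** A geodesic space is *non-branching* if $z=z'$ whenever

$$d(x,y)=r>0,\qquad d(y,z)=d(y,z')=s,\qquad d(x,z)=d(x,z')=r+s.$$

A complete geodesic space is *uniformly non-branching* if $d(z_k,z_k')\to0$ whenever bounded sequences satisfy

$$d(x_k,y_k)\to r>0,\qquad d(y_k,z_k),\,d(y_k,z_k')\to s,\qquad d(x_k,z_k),\,d(x_k,z_k')\to r+s.$$

If closed balls are compact, the first property implies the second, by passing to convergent subsequences. So compact non-branching spaces and all manifolds are uniformly non-branching. So are uniformly convex Banach spaces, where $z_k-y_k$ and $z_k'-y_k$ both differ from $\frac sr(y_k-x_k)$ by sequences tending to zero.

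We use the following standard facts about a manifold [11, Chapters 6 and 10]. For a point $p$, the interior points of segments starting at $p$ form an open set. On this set, geodesic polar coordinates centered at $p$ are smooth, with radial coordinate $d(p,\cdot)$. Each point of the set is joined to $p$ by only one segment.

Let $Q$ be non-empty and closed. A sequence $q_k\in Q$ is *minimizing* for $z$ if $d(z,q_k)\to d(z,Q)$. We say that $z$ *projects to $Q$* if all its minimizing sequences converge. They then have a common limit $\pi_Q(z)$, the unique nearest point of $Q$. The map $\pi_Q$ is continuous on the set of points that project to $Q$: if $z_k\to z$, then $\pi_Q(z_k)$ is minimizing for $z$.

**Lemma 2.2.** *Let $P,Q$ be non-empty closed subsets of a uniformly non-branching space. If $z\notin P$ and $d(z,P)+d(z,Q)\le d(P,Q)$, then $z$ projects to $Q$.*

*Proof.* Take minimizing sequences $p_k\in P$ and $q_k,q_k'\in Q$. Both $d(p_k,q_k)$ and $d(p_k,q_k')$ tend to $d(z,P)+d(z,Q)$, so $d(q_k,q_k')\to0$. Applying this to pairs of subsequences shows that every minimizing sequence in $Q$ is Cauchy. ∎

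## 3 Defining homeomorphisms

Throughout Sections 3 and 4, $X$ is uniformly non-branching.

### 3.1 Beams

**Definition 3.1.** A *beam* is a quadruple $(S^0,S^1,S^2,S^3)$ of closed sets such that $d(S^0,S^3)\ge3$ and $S^k\subseteq\mathsf DS^l$ whenever $|k-l|=1$.

By the triangle inequality, $d(S^k,S^l)\ge|k-l|$ for all $k,l$.

**Lemma 3.2.** *In a beam, for each $x\in S^1$ there is exactly one $h(x)\in S^2$ with $d(x,h(x))\le1$. The map $h:S^1\to S^2$ is a homeomorphism. For every locally closed $A\subseteq S^1$,*

$$h[A]=(S^2\cap\mathsf DA)\setminus\mathsf D(\overline A\setminus A).\tag{1}$$

*Proof.* Apply Lemma 2.2 to the pairs $(S^0,S^2)$ and $(S^3,S^1)$. Points of $S^1$ project to $S^2$, and points of $S^2$ project to $S^1$, in both cases at distance 1. The two projections are continuous, and by uniqueness they are mutually inverse.

Let $y\in S^2$ and $C\subseteq S^1$. Then $d(y,C)\le1$ iff $C$ contains a sequence that is minimizing for $y$ in $S^1$, iff $h^{-1}(y)\in\overline C$. So $S^2\cap\mathsf DC=h[\overline C]$. Taking $C=A$ and $C=\overline A\setminus A$ gives (1). ∎

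### 3.2 Walls

**Definition 3.3.** A *wall* is a triple $(P,S,Q)$ of closed sets with $d(P,Q)\ge2$ and $S\subseteq\mathsf DP\cap\mathsf DQ$. Its *collar* is the set $\Diamond_1P\cup S\cup\Diamond_1Q$. A point of $S$ is *regular* if it is interior to the collar.

The three parts of the collar are disjoint. A beam gives two walls, $(S^0,S^1,S^2)$ and $(S^1,S^2,S^3)$. Collars and regular points of $S^1$ and $S^2$ refer to these walls.

**Lemma 3.4.** *Let $(P,S,Q)$ be a wall, $x\in S$ and $0<r\le1$. Suppose that $B(x,2r)$ lies in the collar. Then every $z\in B(x,r)$ projects to $S$. If moreover $z\in\Diamond_1P$, then*

$$d(z,P)=1-d(z,S),\qquad d(z,Q)=1+d(z,S),\tag{2}$$

*and symmetrically if $z\in\Diamond_1Q$.*

*Proof.* The case $z\in S$ is trivial, so by symmetry assume $z\in\Diamond_1P$. Put $s=d(z,S)$; then $0<s<r$. The ball $B(z,s)$ is connected, lies in the collar, and misses $S$. Hence it lies in $\Diamond_1P$ and misses $\Diamond_1Q$. As $X$ is geodesic, $d(z,Q)\ge1+s$. The reverse inequality holds because $S\subseteq\mathsf DQ$.

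Let $y_k\in S$ be minimizing for $z$. By Lemma 2.2 there are $p_k\in P$ and $q_k\in Q$ at distance 1 from $y_k$. Let $z_k$ be the point at distance $s$ from $y_k$ on a segment from $y_k$ to $p_k$. Since $d(p_k,q_k)=2$, we have $d(q_k,z_k)=1+s$. Also $d(y_k,z)\to s$ and $d(q_k,z)\to1+s$. Definition 2.1 gives $z_k\to z$, and so $d(z,P)\le1-s$.

Since $d(P,S)\ge1$, this proves (2). Now Lemma 2.2, applied to $(P,S)$, shows that $z$ projects to $S$. ∎

**Corollary 3.5.** *Let $x$ be a regular point of a wall $(P,S,Q)$.*

1. *The point $x$ has arbitrarily small connected neighbourhoods in $S$.*
2. *If $X$ is a manifold, then near $x$ the set $S$ is a $C^1$ hypersurface. It has a unit normal $v$ at $x$ with $\exp_x(-v)\in P$ and $\exp_x(v)\in Q$.*

*Proof.* (1) For small $r$, the set $\pi_S[B(x,r)]$ is connected, contains $S\cap B(x,r)$, and lies in $B(x,2r)$.

(2) Put $g=d(\cdot,P)$. By Lemma 3.4, near $x$ the set $S$ is given by $g=1$, and every point $z$ near $x$ is interior to a segment of length 2 from some $p\in P$ to some $q\in Q$. For any such segment,

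$$2-d(\cdot,q)\le g\le d(\cdot,p),$$

with equality at $z$. Both bounds are smooth near $z$, and their gradient at $z$ is the unit tangent of the segment. So $g$ is differentiable at $z$ with this gradient.

A limit of such segments through points $z_k\to z$ is such a segment through $z$. Hence $\nabla g$ is continuous. Take $v=\nabla g(x)$. ∎

### 3.3 Chains

Fix $m\ge6$, and let $j$ range over the residues modulo $m$. We use variables $S_j^0,\dots,S_j^3$, $U_j$, $I$ and $O$, and put $U=\bigcup_jU_j$. Let $\mathsf T_jA$ be the right-hand side of (1) with $S_j^2$ in place of $S^2$, and let $\mathsf TA=\bigcup_j\mathsf T_j(A\cap U_j)$.

**Definition 3.6.** The formula $\mathrm{Chain}_m$ expresses the following conditions, for all $j$.

- **(C1)** $(S_j^0,S_j^1,S_j^2,S_j^3)$ is a beam.
- **(C2)** The sets $U_j$ are locally closed and have pairwise disjoint closures. Every point of $U_j$ is a regular point of both $S_j^1$ and $S_{j-1}^2$.
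- **(C3)** $I$ and $O$ are relatively clopen subsets of $U$, and $\mathsf T_j(U_j\setminus O)=U_{j+1}\setminus I$.

A valuation satisfying these conditions is an *$m$-chain*.

Let $h_j:S_j^1\to S_j^2$ be the homeomorphism of Lemma 3.2. The sets $U_j$ are clopen in $U$. So the restrictions of the $h_j$ to the sets $U_j\setminus O$ combine into a homeomorphism

$$h:U\setminus O\to U\setminus I,$$

and $\mathsf TA=h[A]$ for every locally closed $A\subseteq U\setminus O$. The sets $I$ and $O$ are unions of connected components of $U$, and $h$ maps components onto components.

Our intended models are assembled from finitely many pieces.

**Definition 3.7.** Let $B_i=(B_i^0,\dots,B_i^3)$, $0\le i\le\ell$, be beams. Let $N_1,\dots,N_\ell$ be locally closed sets with pairwise disjoint closures. Suppose that:

1. $d(B_i^0,B_{i'}^3)\ge3$ whenever $i\equiv i'\pmod m$;
2. $N_i$ consists of regular points of both $B_i^1$ and $B_{i-1}^2$;
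3. for $1\le i<\ell$, the homeomorphism of $B_i$ maps $N_i$ onto $N_{i+1}$;
4. $N_1$ contains an arc, that is, a homeomorphic copy of $[0,1]$.

Put $S_j^k=\bigcup_{i\equiv j}B_i^k$, $U_j=\bigcup_{i\equiv j}N_i$, $I=N_1$ and $O=N_\ell$. We call this valuation a *layered $m$-chain of length $\ell$*.

It is indeed an $m$-chain. Condition 1 gives (C1). Collars only grow when we take unions, which gives (C2). By uniqueness, $h_j$ extends the homeomorphisms of the beams $B_i$ with $i\equiv j$, which gives (C3).

## 4 Encoding computations

### 4.1 Programs

A *program* $\Pi$ has registers $R_0,\dots,R_e$ holding natural numbers, and instructions numbered $1,\dots,w$, where $w\ge1$. The instructions have the forms

$$R_a:=R_a+1,\qquad R_a:=R_b,\qquad \text{if }R_a=R_b\text{ go to }p'.$$

The register $R_0$ is never changed. The computation starts at instruction 1 with all registers zero, and halts on reaching the number $w+1$. These are the unlimited register machines of [5], with resetting performed by copying $R_0$. Their halting problem is undecidable.

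A register will be represented by a triple $\vec F=(F^0,F^1,F^2)$ of relatively closed subsets of $U$. The *successor* of a triple is

$$\sigma\vec F=\bigl(F^1,\ F^2,\ U\cap\overline{(F^0\cap F^1)\setminus F^2}\bigr).$$

Take variables $K$ and $H_1,\dots,H_{w+1}$, and a triple of variables $\vec F_a$ for each register. For $p\le w$, let $\vec F_{a,p}$ be $\sigma\vec F_a$ if instruction $p$ is $R_a:=R_a+1$, let it be $\vec F_b$ if instruction $p$ is $R_a:=R_b$, and let it be $\vec F_a$ otherwise.

**Definition 4.1.** The formula $\mathrm{Run}_\Pi$ expresses the following conditions, for all $a$, $k$ and $p\le w$.

- **(R1)** $H_1,\dots,H_{w+1}$ are disjoint relatively clopen sets with union $U$. Also $I\subseteq H_1$ and $O=H_{w+1}$.
- **(R2)** $K$ is closed in $X$, $K\subseteq U$, $K\cap I\ne\varnothing$, and $\mathsf T(K\setminus O)\subseteq K$.
- **(R3)** $F_a^k$ is a relatively closed subset of $U$, and $F_a^k\cap I=F_0^k\cap I$.
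- **(R4)** $K\subseteq\overline{F_a^0\setminus(F_a^1\cup F_a^2)}$.
- **(R5)** $F_a^k\setminus I=\mathsf T\bigl(\bigcup_{q\le w}(H_q\cap F_{a,q}^k)\bigr)$.
- **(R6)** If instruction $p$ is an assignment, then $\mathsf T(K\cap H_p)\subseteq H_{p+1}$. If it is "if $R_a=R_b$ go to $p'$", and $\Delta$ is the closure of the symmetric difference of $F_a^0$ and $F_b^0$, then
$$\mathsf T((K\cap H_p)\setminus\Delta)\subseteq H_{p'},\qquad\mathsf T(K\cap H_p\cap\Delta)\subseteq H_{p+1}.$$

The formula is computable from $\Pi$ and $m$. In a model of $\mathrm{Chain}_m\wedge\mathrm{Run}_\Pi$, every argument of $\mathsf T$ above is a locally closed subset of $U\setminus O$. So $\mathsf T$ can be read as the image under $h$.

### 4.2 From models to computations

**Lemma 4.2.** *Suppose that $\mathrm{Chain}_m\wedge\mathrm{Run}_\Pi$ holds and $x_1\in K\cap I$. If the computation of $\Pi$ has an $i$-th configuration, with instruction number $p$, then $x_i=h^{i-1}(x_1)$ is defined and belongs to $K\cap H_p$. In particular, if the orbit of $x_1$ reaches $O$, then $\Pi$ halts.*

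*Proof.* Define sets $Z_n$ by $\sigma^n\vec F_0=(Z_n,Z_{n+1},Z_{n+2})$. We have

$$h[Z_n\setminus O]=Z_n\setminus I.\tag{3}$$

For $n\le2$ this is (R5), since $R_0$ is never changed. For larger $n$ it follows by induction, since $h$ is a homeomorphism between clopen subsets of $U$. Also $Z_{n+3}\subseteq Z_{n+1}$, and hence

$$Z_{n'}\subseteq Z_{n+1}\cup Z_{n+2}\quad\text{for all }n'>n.\tag{4}$$

We prove the lemma by induction on $i$, together with the following statement: if $R_a$ holds $n_a$ in the $i$-th configuration, then $\vec F_a$ and $\sigma^{n_a}\vec F_0$ agree on a neighbourhood of $x_i$. For $i=1$, use (R1) and (R3).

Assume both statements for $i$, with $p\le w$. Then $x_i\notin O$, so $x_{i+1}$ is defined and lies in $K$. Let $n_a'$ be the next value of $R_a$. Closure is a local operation, so $\vec F_{a,p}$ agrees with $\sigma^{n_a'}\vec F_0$ near $x_i$. Since $H_p$ is clopen in $U$, (R5) and (3) show that $\vec F_a$ agrees with $\sigma^{n_a'}\vec F_0$ near $x_{i+1}$.

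It remains to check that (R6) selects the right instruction after a test $R_a=R_b$. If $n_a=n_b$, then $F_a^0$ and $F_b^0$ agree near $x_i$, so $x_i\notin\Delta$. Otherwise, say $n_a<n_b$. By (4), near $x_i$ we have $F_b^0\subseteq F_a^1\cup F_a^2$. So (R4) gives $x_i\in\Delta$. ∎

### 4.3 From computations to models

We use the McKinsey–Tarski theorem [12] in the following form. If $A$ is an arc and $W$ is a finite poset with a least element, then there is a surjection $g:A\to W$ with

$$\overline{g^{-1}(n)}=g^{-1}[{\downarrow}n]\quad\text{for all }n\in W.\tag{5}$$

For trees this is contained in [13, Lemma 16]. The general case follows by unravelling $W$ into a tree.

**Lemma 4.3.** *Suppose that $\Pi$ halts and its computation has $\ell$ configurations. Consider a layered $m$-chain of length $\ell$ and a non-empty family of arcs in $N_1$ whose mutual distances have a positive lower bound. Then the chain extends to a model of $\mathrm{Run}_\Pi$ in which $K$ meets each of these arcs, and $H_p=\varnothing$ whenever the computation does not visit $p$.*

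*Proof.* Let $n_a(i)$ be the value of $R_a$ in the $i$-th configuration, and let $L=2+\max_{a,i}n_a(i)$. Order $W=\{0,\dots,L,\infty\}$ by

$$k\preceq n\quad\text{iff}\quad k=n\ \text{ or }\ k\ge n+2.$$

The least element is $\infty$. Whenever the numbers involved are at most $L$,

$$\bigl({\downarrow}n\cap{\downarrow}(n+1)\bigr)\setminus{\downarrow}(n+2)=\{n+3\},\qquad {\downarrow}n\setminus\bigl({\downarrow}(n+1)\cup{\downarrow}(n+2)\bigr)=\{n\}.$$

The union $A$ of the arcs is closed, and each arc is clopen in $A$. So there is a map $g:A\to W$ that satisfies (5) and is surjective on each arc. Put $E_n=g^{-1}[{\downarrow}n]$, and let $K_1$ consist of one point of $g^{-1}(\infty)$ from each arc. The identities above give

$$E_{n+3}=\overline{(E_n\cap E_{n+1})\setminus E_{n+2}},\qquad K_1\subseteq\overline{E_n\setminus(E_{n+1}\cup E_{n+2})}.\tag{6}$$

Also, $K_1\subseteq\overline{E_n\setminus E_{n'}}$ for $n<n'$, because $n\notin{\downarrow}n'$.

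Let $H_p$ be the union of those $N_i$ for which the $i$-th configuration has instruction number $p$. Put

$$K=\bigcup_{i=1}^{\ell}h^{i-1}[K_1],\qquad F_a^k=\bigcup_{i=1}^{\ell}h^{i-1}[E_{n_a(i)+k}].$$

These sets are closed in $X$, since each $h_j$ is a homeomorphism between closed sets. Conditions (R1)–(R3) are immediate. Each $h^{i-1}:N_1\to N_i$ is a homeomorphism between clopen subsets of $U$, so (R4) and (R5) follow from (6). Finally, a point of $K\cap N_i$ lies in $\Delta$ iff $n_a(i)\ne n_b(i)$, which gives (R6). ∎

## 5 The logics of compact spaces

### 5.1 Termination

Compactness alone does not stop an orbit from being infinite. It does so in combination with local connectedness.

**Lemma 5.1.** *Suppose that $\mathrm{Chain}_m\wedge\mathrm{Run}_\Pi$ holds in a compact non-branching geodesic space, and that the components of $U$ are open in $U$. Then $\Pi$ halts.*

*Proof.* Take $x_1\in K\cap I$, and suppose that its orbit $x_1,x_2,\dots$ never reaches $O$. Let $C_i$ be the component of $U$ containing $x_i$. The compact set $K$ meets only finitely many components, so $C_i=C_{i+k}$ for some $i,k\ge1$.

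Since $h$ acts injectively on components, $C_1=C_{1+k}$. This is impossible, as $C_1\subseteq I$ and $C_{1+k}\subseteq U\setminus I$. So the orbit reaches $O$, and Lemma 4.2 applies. ∎

We give two ways to force the components of $U$ to be open.

### 5.2 Straight chains

Let $\mathrm{Straight}$ express that each $U_j$ is relatively open in $S_j^1$.

**Proposition 5.2.** *Every manifold of dimension at least 2 and diameter greater than $\ell+6$ has a layered 6-chain of length $\ell$ satisfying $\mathrm{Straight}$.*

*Proof.* Take a segment of length greater than $\ell+6$ starting at a point $o$, and put $t=d(o,\cdot)$. There is a closed disk $D$ of unit vectors around its initial direction such that polar coordinates are valid near $(0,\ell+6]\times D$. In these coordinates, put

$$B_i^k=\{i+k+2\}\times D,\qquad N_i=\{i+3\}\times\operatorname{int}D.$$

Radial lines are segments, and $t$ is 1-Lipschitz. So the $B_i$ are beams, their homeomorphisms are radial, and the points of $N_i$ are regular. If $i\equiv i'\pmod6$, then $d(B_i^0,B_{i'}^3)\ge|i'-i+3|\ge3$. The remaining conditions are clear. ∎

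**Theorem 5.3.** *Let $\mathcal K$ be a class of compact non-branching geodesic spaces that contains manifolds of dimension at least 2 and arbitrarily large diameter. Then $\operatorname{Log}\mathcal K$ is not recursively axiomatizable.*

*Proof.* If $\Pi$ halts, then $\mathrm{Chain}_6\wedge\mathrm{Straight}\wedge\mathrm{Run}_\Pi$ is satisfiable in $\mathcal K$, by Proposition 5.2 and Lemma 4.3. Conversely, suppose that this formula holds in a member of $\mathcal K$. By Corollary 3.5(1), the components of $U$ are open in $U$. So $\Pi$ halts by Lemma 5.1. ∎

The theorem applies, for example, to the class of all Riemannian metrics on a fixed closed manifold of dimension at least 2. It also applies to the class of compact Alexandrov spaces with curvature bounded below, since these are non-branching [3, Chapter 10].

### 5.3 Folded chains

The preceding construction needs a larger manifold for each longer computation. To work inside one manifold, we let the chain travel back and forth along a fixed segment. It can turn at layers of codimension 2, and this is where a third dimension is needed.

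Let $\mathrm{Fold}$ express that, for each $j$, the set $U_j$ is relatively open in $S_j^1\cap S_{j-1}^2$, and

$$S_j^2\cap(S_{j-1}^1\cup S_{j-1}^3)=\varnothing.\tag{7}$$

**Lemma 5.4.** *If $\mathrm{Chain}_m\wedge\mathrm{Fold}$ holds in a manifold, then the components of $U$ are open in $U$.*

*Proof.* Let $x\in U_j$. By Corollary 3.5(2), near $x$ the sets $S_j^1$ and $S_{j-1}^2$ are $C^1$ hypersurfaces. Their unit normals $v$ and $v'$ at $x$ satisfy

$$\exp_x(v)\in S_j^2,\qquad\exp_x(v')\in S_{j-1}^3,\qquad\exp_x(-v')\in S_{j-1}^1.$$

By (7), $v\ne\pm v'$, so the hypersurfaces meet transversally. Hence $U_j$ is a $C^1$ submanifold, and so is locally connected. ∎

**Proposition 5.5.** *Let $M$ be a manifold of dimension at least 3 and diameter greater than 3. There is an $m$ such that, for every $\ell\ge2$, the manifold $M$ has a layered $m$-chain of length $\ell$ satisfying $\mathrm{Fold}$.*

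*Proof.* The plan is as follows. (A) We choose coordinates along a segment and fix $m$. (B) We send a wavefront back and forth, tilting it slightly at each turn. (C) We show that the tilts produce a steady sideways drift, which separates the beams that share a residue modulo $m$. (D) We cut the beams and layers out of the wavefronts.

**Step (A).** Take a segment $\gamma:[-\delta,3+\delta]\to M$ with $\delta>0$. Put $\Gamma=\gamma[0,3]$ and $t=d(\gamma(-\delta),\cdot)-\delta$. Polar coordinates centered at $\gamma(-\delta)$ are smooth near $\Gamma$. Let $\rho$ be one of the angular coordinates, chosen to vanish on $\Gamma$. There are constants $\alpha,\beta>0$ such that near $\Gamma$

$$|\nabla t|=1,\qquad\nabla t\perp\nabla\rho,\qquad\alpha<|\nabla\rho|^2<\beta.$$

So every curve near $\Gamma$ has speed at least $(\dot t^2+\dot\rho^2/\beta)^{1/2}$.

The segment $\Gamma$ is the only one joining its ends. By the Arzelà–Ascoli theorem, we obtain:

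> $(*)$ For every neighbourhood $V$ of $\Gamma$, all segments whose ends are sufficiently close to $\gamma(0)$ and $\gamma(3)$ lie in $V$.

Fix an even $m\ge6$ such that

$$\nu\alpha>3\beta\quad\text{and}\quad(\nu\alpha-3\beta)^2>6(\nu+3)\beta^2\qquad\text{for all }\nu\ge m/2.\tag{8}$$

This choice does not depend on $\ell$. Now let $\ell$ be given.

**Step (B).** We construct functions $f_i,\rho_i$, $0\le i\le\ell$, that depend smoothly on a point of a coordinate box $V$ around $\Gamma$ and on a parameter $\varepsilon$ near 0. They will have the following properties.

1. $|\nabla f_i|=1$, and $\rho_i$ is constant along the gradient lines of $f_i$.
2. For $\varepsilon=0$ we have $\rho_i=\rho$; moreover $f_i=t$ for even $i$, and $f_i=3-t$ for odd $i$.
3. For $i<\ell$ we have $\{f_{i+1}=1\}=\{f_i=2+\varepsilon\rho_i\}$, and $\rho_{i+1}=\rho_i$ on this set.

Put $f_0=t$ and $\rho_0=\rho$. Given $f_i$ and $\rho_i$, consider the hypersurface $\{f_i=2+\varepsilon\rho_i\}$, with the unit normal $v$ along which $f_i-\varepsilon\rho_i$ decreases. For $y$ on this hypersurface, put

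$$f_{i+1}\bigl(\exp_y((s-1)v)\bigr)=s,\qquad\rho_{i+1}\bigl(\exp_y((s-1)v)\bigr)=\rho_i(y).$$

For $\varepsilon=0$, the hypersurface is a level set of $t$ and its normal geodesics are radial lines. In that case $(y,s)\mapsto\exp_y((s-1)v)$ is a diffeomorphism onto a neighbourhood of $\Gamma$. By the inverse function theorem and compactness of $\Gamma$, this remains true for small $\varepsilon$, with an inverse that is smooth in $\varepsilon$.

So $f_{i+1}$ and $\rho_{i+1}$ are well defined after shrinking $V$ and the range of $\varepsilon$. We have $|\nabla f_{i+1}|=1$, with the normal geodesics as gradient lines, by the Gauss lemma for hypersurfaces. Only finitely many shrinkings are needed.

Let $\phi_i$ be the derivative of $f_i$ with respect to $\varepsilon$ at $\varepsilon=0$. Differentiating $|\nabla f_i|^2=1$ shows that $\phi_i$ does not depend on $t$. On the hypersurface in property 3 we have $f_i+f_{i+1}=3+\varepsilon\rho_i$, while for $\varepsilon=0$ this sum is identically 3. Differentiating gives $\phi_i+\phi_{i+1}=\rho$. As $\phi_0=0$, we conclude that

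$$\nabla f_i=\begin{cases}\nabla t+O(\varepsilon^2)&\text{for even }i,\\-\nabla t+\varepsilon\nabla\rho+O(\varepsilon^2)&\text{for odd }i.\end{cases}\tag{9}$$

The implied constants may depend on $\ell$, which is fixed.

**Step (C).** Let $\Phi_i^s$ be the gradient flow of $f_i$. Put

$$x_0=\gamma(1),\qquad\gamma_i(s)=\Phi_i^{s-1}(x_i)\quad(0\le s\le3),\qquad x_{i+1}=\gamma_i(2).$$

As $\varepsilon\to0$, the curve $\gamma_i$ tends to $\Gamma$, traversed forwards for even $i$ and backwards for odd $i$.

By (9), along $\gamma_i$ we have $\dot\rho=O(\varepsilon^2)$ for even $i$, and $\dot\rho=\varepsilon|\nabla\rho|^2+O(\varepsilon^2)$ for odd $i$. For small $\varepsilon$, the component of the unit vector $\dot\gamma_i$ orthogonal to $\nabla t$ has squared length at most $\beta\varepsilon^2$. So for all sufficiently small $\varepsilon>0$,

$$|\dot\rho|\le\beta\varepsilon\quad\text{and}\quad1-\beta\varepsilon^2\le|\dot t|\le1\quad\text{along each }\gamma_i,$$

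$$\rho(x_{i+2})-\rho(x_i)\ge\alpha\varepsilon\quad\text{and}\quad|t(x_{i+2})-t(x_i)|\le\beta\varepsilon^2.$$

In particular, the points $x_0,\dots,x_{\ell+1}$ are distinct: points with indices of equal parity are separated by $\rho$, and the others by $t$.

Let $i\ne i'$ be congruent modulo $m$, so that $|i-i'|=2\nu$ with $\nu\ge m/2$. For $p=\gamma_i(0)$ and $q=\gamma_{i'}(3)$, the estimates give

$$|t(p)-t(q)|\ge3-(\nu+3)\beta\varepsilon^2,\qquad|\rho(p)-\rho(q)|\ge(\nu\alpha-3\beta)\varepsilon.$$

By $(*)$, for small $\varepsilon$ a segment from $p$ to $q$ lies in $V$. The bound on speed from Step (A), together with (8), yields

$$d(p,q)^2\ge9-6(\nu+3)\beta\varepsilon^2+\frac{(\nu\alpha-3\beta)^2}{\beta}\,\varepsilon^2>9.\tag{10}$$

Fix $\varepsilon>0$ small enough for all of this, and so small that $(*)$ applies to points near the ends of each $\gamma_i$.

**Step (D).** Let $D_i$ be a small compact neighbourhood of $x_i$ in $\{f_i=1\}$, and put $B_i^k=\Phi_i^{k-1}[D_i]$. By $(*)$ and $|\nabla f_i|=1$, we have $d(B_i^0,B_i^3)\ge3$. So $B_i$ is a beam, and its homeomorphism is $\Phi_i^1$. The relative interior points of $B_i^1$ and $B_i^2$ are regular, since the gradient lines through $D_i$ fill a neighbourhood of each of them.

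Take the $D_i$ small enough. Then (10) gives condition 1 of Definition 3.7. Moreover, $B_i^1$ and $B_{i-1}^2$ lie in a small neighbourhood of $x_i$, and these neighbourhoods are disjoint from each other and from all the sets $B_{i'}^3$. The set $S_j^2$ lies near the points $x_i$ with $i\equiv j+1$, and $S_{j-1}^1$ lies near those with $i\equiv j-1$. So (7) holds.

Let $\Lambda_i=\{f_i=1,\ \rho_i=0\}$. Since $\varepsilon\ne0$, property 3 gives, for $i\ge1$,

$$\Lambda_i=\{f_{i-1}=2,\ \rho_{i-1}=0\}=\{f_{i-1}=2\}\cap\{f_i=1\}.\tag{11}$$

By induction, $x_i\in\Lambda_i$. Near $x_i$, the set $\Lambda_i$ is a submanifold of dimension $\dim M-2\ge1$. By property 1 and (11), $\Phi_i^1$ maps a neighbourhood of $x_i$ in $\Lambda_i$ onto a neighbourhood of $x_{i+1}$ in $\Lambda_{i+1}$.

Let $N_1$ be a small open ball around $x_1$ in $\Lambda_1$, and put $N_{i+1}=\Phi_i^1[N_i]$. Choose it so that each $\overline{N_i}$ lies in the relative interiors of $B_i^1$ and $B_{i-1}^2$. Then all the conditions of Definition 3.7 hold. By (11), $N_i$ is open in $B_i^1\cap B_{i-1}^2$, and so $U_j$ is open in $S_j^1\cap S_{j-1}^2$. ∎

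**Theorem 5.6.** *Let $\mathcal K$ be a class of closed manifolds that contains a manifold of dimension at least 3 and diameter greater than 3. Then $\operatorname{Log}\mathcal K$ is not recursively axiomatizable.*

*Proof.* Let $M\in\mathcal K$ be such a manifold, and fix $m$ as in Proposition 5.5. If $\Pi$ halts, then $\mathrm{Chain}_m\wedge\mathrm{Fold}\wedge\mathrm{Run}_\Pi$ is satisfiable in $M$ by Lemma 4.3. If this formula is satisfiable in any closed manifold, then $\Pi$ halts by Lemmas 5.4 and 5.1. ∎

**Remark 5.7.** The reduction depends on $M$ only through the number $m$, so the metric need not be computable. By rescaling, the theorem holds for the modality $\Diamond_r$ and diameter greater than $3r$. Hence, in the language with $\Diamond$, $\exists$ and all $\Diamond_r$ for rational $r>0$, no closed manifold of dimension at least 3 has a recursively axiomatizable logic.

## 6 The logics of spaces that need not be compact

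**Theorem 6.1.** *Let $\mathcal K$ be a class of uniformly non-branching spaces. Suppose that one of the following holds:*

1. *for every $R$, some manifold in $\mathcal K$ of dimension at least 2 has a point with injectivity radius greater than $R$;*
2. *$\mathcal K$ contains a uniformly convex Banach space of dimension at least 2.*

*Then $\operatorname{Log}\mathcal K$ is not recursively axiomatizable.*

The first case covers every Hadamard manifold of dimension at least 2, since its injectivity radius is infinite.

Here termination will come from connectedness: the chain has to fill the gap between two disjoint open sets. Take new variables $Y,Y'$. Let $\mathrm{Span}$ express the following conditions, for all $j$.

- **(S1)** $U_j$ is relatively clopen in both $S_j^1$ and $S_{j-1}^2$. For $k=1,2$, the collar of $S_j^k$ contains $\Diamond_2S_j^k$.
- **(S2)** $d(U_j,U_{j'})\ge2$ unless $j'\in\{j-1,j,j+1\}$. Also $\mathsf T_j(U_j\cap O)\cap U_{j+1}=\varnothing$.
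- **(S3)** $O\ne\varnothing$ and $I\cap U_j\subseteq\Diamond_1(K\cap U_j)$.
- **(S4)** $Y$ and $Y'$ are disjoint open sets, and $X=Y\cup\Diamond_1U\cup Y'$. The set $Y$ misses $\Diamond_1(U\setminus I)$, and $Y'$ misses $\Diamond_1(U\setminus O)$.

**Lemma 6.2.** *If $\mathrm{Chain}_6\wedge\mathrm{Span}\wedge\mathrm{Run}_\Pi$ holds in a uniformly non-branching space $X$, then $\Pi$ halts.*

*Proof.* Let $S$ be $S_j^1$ or $S_{j-1}^2$. By (S1) and Lemma 3.4, $\pi_S$ is defined and continuous on $\Diamond_1S$. A segment of length less than 2 with ends in $S$ lies in $\Diamond_1S$, and its image under $\pi_S$ is connected. Since $U_j$ is clopen in $S$, we obtain:

> $(**)$ If $x\in U_j$, $x'\in S$ and $d(x,x')<2$, then $x'$ lies in the component of $U$ that contains $x$.

Let $G$ be the union of the forward orbits of the points of $I$. It is a union of components of $U$. We claim that

$$\Diamond_1G\cap\Diamond_1(U\setminus G)=\varnothing.\tag{12}$$

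Let $x,y\in U$ both be at distance less than 1 from a point $z$. We must show that $x\in G$ iff $y\in G$. If they lie in the same $U_j$, this follows from $(**)$.

Otherwise, by (S2), we may assume $x\in U_j\subseteq S_j^1$ and $y\in U_{j+1}\subseteq S_j^2$. Let $x'$ and $y'$ be the projections of $z$ to $S_j^1$ and $S_j^2$. Since $z\in\Diamond_1S_j^2$, Lemma 3.4 gives $d(z,x')+d(z,y')=1$. So $y'=h_j(x')$. By $(**)$, the points $x'$ and $y'$ lie in the components of $x$ and $y$, respectively. By (S2), $x'\notin O$, and so $y'=h(x')\notin I$. Hence $x'\in G$ iff $y'\in G$, which proves (12).

Suppose that $G\cap O=\varnothing$. By (12) and (S4), the open sets

$$Y\cup\Diamond_1G\qquad\text{and}\qquad Y'\cup\Diamond_1(U\setminus G)$$

are disjoint and cover $X$. The first contains $I$ and the second contains $O$, so both are non-empty. This contradicts the connectedness of $X$.

Therefore the orbit of some $x\in I$ reaches $O$. The same then holds for every point in the component of $x$. By (S3) and $(**)$, this component meets $K$. So $\Pi$ halts by Lemma 4.2. ∎

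*Proof of Theorem 6.1.* By Lemma 6.2, it suffices to satisfy $\mathrm{Chain}_6\wedge\mathrm{Span}\wedge\mathrm{Run}_\Pi$ in $\mathcal K$ when $\Pi$ halts. Let its computation have $\ell$ configurations. In the first case, let $o$ be a point with injectivity radius greater than $\ell+6$ in a manifold of dimension at least 2. In the second case, let $o$ be the origin of the Banach space. Put $t=d(o,\cdot)$ and

$$B_i^k=\{t=i+k+2\},\qquad N_i=\{t=i+3\},\qquad Y=\{t<4\},\qquad Y'=\{t>\ell+3\}.$$

For $0<c\le\ell+5$, the distance from a point $x$ to the sphere $\{t=c\}$ is $|t(x)-c|$, attained along a radial segment. So these sets give a layered 6-chain satisfying (S1), (S2) and (S4).

Take a maximal subset of $N_1$ whose points are at distance at least $1/2$ from each other. Through each of its points choose an arc in $N_1$ of diameter less than $1/8$. Lemma 4.3 applies to this family. It gives a model of $\mathrm{Run}_\Pi$ in which every point of $N_1$ is at distance less than $5/8$ from $K\cap N_1$. So (S3) holds too. ∎

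If we ask only for undecidability, neither compactness nor a bound on the injectivity radius is needed.

**Theorem 6.3.** *Let $\mathcal K$ be a class of uniformly non-branching spaces. Suppose that $\mathcal K$ contains a manifold of dimension at least 3 and diameter greater than 3, or that the diameters of its manifolds of dimension at least 2 have no finite bound. Then $\operatorname{Log}\mathcal K$ is undecidable. In particular, every non-compact manifold of dimension at least 2 has an undecidable logic.*

*Proof.* Consider programs with a designated instruction $p$ of the form "if $R_0=R_0$ go to $p$". Since there are recursively inseparable recursively enumerable sets, the programs that halt cannot be recursively separated from those that reach $p$.

Take $m$ from Proposition 5.5 in the first case, and $m=6$ in the second. Consider the formula $\mathrm{Chain}_m\wedge\mathrm{Run}_\Pi\wedge\neg\exists H_p$. If $\Pi$ halts, it is satisfiable in $\mathcal K$, by Lemma 4.3 and Proposition 5.5 or 5.2. If $\Pi$ reaches $p$, it is not satisfiable in $\mathcal K$, by Lemma 4.2. ∎

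## 7 Concluding remarks

The logic of a closed manifold of dimension at least 3 is finitely axiomatizable if the diameter is less than 1, and is not recursively axiomatizable if the diameter is greater than 3. Our argument leaves the diameters from 1 to 3 open, since it needs room for a beam.

It also does not cover a single closed surface. There the layers of a folded chain are discrete, and closure cannot store a number in them. For an arbitrary non-compact manifold of dimension at least 2, we have proved only undecidability, because a chain may run off to infinity.

Finally, all our formulas use the closure modality. It would be interesting to know whether Theorem 5.6 remains true in the language with only $\Diamond_1$ and $\exists$.
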